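# The topology of quasi-convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which compact metric spaces $L$ are homeomorphic to quasi-convex subsets of the matrix space $M^{N\times n}$. If $3\dim L+4\le 2(N-2)(n-2)$, we show that three conditions are equivalent: $L$ is homeomorphic to a quasi-convex set supporting only trivial gradient Young measures; $L$ is homeomorphic to a set without rank-one connections; the deleted product of $L$ has an odd map to the matrices of rank at least two. In this range Tartar's conjecture therefore holds up to homeomorphism, and the same criterion characterizes the closed manifolds which occur as quasi-convex sets. For all $N,n\ge2$ we determine, in terms of biskew maps, the largest $k$ such that every compact metric space of dimension at most $k$ occurs. For $N=n\ne2,4,8$, all these spaces occur if and only if $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{n^2-2k-2}$. For $N=n=2^s\ge16$ we construct smooth quasi-convex manifolds which are not homotopy equivalent to any compact subset of a subspace without rank-one matrices.

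*Keywords:* Quasi-convex sets; Rank-one connections; Tartar's conjecture; Squared-distance functions; Korn's inequality; Deleted product; Immersions of projective spaces

## 1. Introduction

In this paper we study the topological types of compact quasi-convex sets. Throughout, $N,n\ge2$, $V=M^{N\times n}$ carries the Euclidean norm, $\Lambda\subset V$ is the cone of matrices of rank at most one, and $\Omega=(0,1)^n$. Test maps $\phi$ belong to $C_0^\infty(\Omega,\mathbb R^N)$. A continuous function $f:V\to\mathbb R$ is quasi-convex if $\int_\Omega f(X+D\phi)\,dx\ge f(X)$ for all $X$ and $\phi$. Its sub-level sets $\{f\le c\}$ are called *quasi-convex sets*. The quasi-convex envelope of a continuous $f\ge0$ is given by Dacorogna's formula (see [17])

$$Qf(X)=\inf_\phi\int_\Omega f(X+D\phi)\,dx. \tag{1.1}$$

Zhang [26, Section 3] asked how complicated the topology of a quasi-convex set can be. The examples given there are the compact subsets of subspaces without rank-one matrices, which are always quasi-convex [2]. Thus every compact subset of $\mathbb R^d$ occurs, where $d=d(N,n)\ge(N-1)(n-1)$ is the largest dimension of such a subspace. The obstruction noted there is that a closed hypersurface is never quasi-convex.

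**Definition 1.1.** Let $K\subset V$ be non-empty and compact. We say that $K$ has *no rank-one connections* if $A-B\notin\Lambda$ for all distinct $A,B\in K$. We say that $K$ has *no microstructure* if every homogeneous gradient Young measure supported in $K$ is a Dirac mass. (These measures are the weak-$*$ limits of the distributions of uniformly bounded sequences $X+D\phi_j$.) We call $K$ a *Korn set* if there is $C\ge1$ such that, for all $X$ and $\phi$,

$$\operatorname{dist}^2(X,K)+\int_\Omega|D\phi|^2\,dx\le C\int_\Omega\operatorname{dist}^2(X+D\phi,K)\,dx. \tag{1.2}$$

By (1.1), a Korn set is the zero set of $Q\operatorname{dist}^2(\cdot,K)$, so it is quasi-convex. By (1.2) it has no microstructure. A set without microstructure has no rank-one connections, as simple laminates show.

Tartar [22] conjectured the converse of the last statement. It fails for sets of four matrices, and in large sizes it fails for connected sets [17]. In $M^{2\times2}$ it holds for connected sets by Šverák [21], and Faraco and Székelyhidi [7] showed that $T_4$ configurations are the only further obstruction there.

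**Definition 1.2.** A *compactum* is a non-empty compact metrizable space $L$, and $\dim L$ is its covering dimension. Its *deleted product* is $\tilde L=\{(x,y)\in L\times L:x\ne y\}$. A map $\psi$ on a symmetric subset of $\tilde L$ is *odd* if it is continuous and $\psi(y,x)=-\psi(x,y)$. We use the same word for continuous maps commuting with other given involutions.

**Definition 1.3.** Let $\alpha(N,n)$ be the least $r$ for which there is a *biskew map*, that is, a continuous map $S^{N-1}\times S^{n-1}\to S^{r-1}$ which is odd in each variable. Let $\beta(N,n)$ be the least $r$ for which there is a bilinear map $\mathbb R^N\times\mathbb R^n\to\mathbb R^r$ without zero divisors.

Passing from a bilinear map to the kernel of its linearization shows that $d=Nn-\beta$. Clearly $\alpha\le\beta$, and the two numbers can differ [10]. We prove the following.

(i) The *embedding theorem* (Theorem 3.1). Suppose that
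$$3\dim L+4\le2(N-2)(n-2). \tag{1.3}$$
Then $L$ is homeomorphic to a Korn set if and only if it is homeomorphic to a set without rank-one connections, and if and only if there is an odd map $\tilde L\to V\setminus\Lambda$. If $L$ is a closed manifold or contains no arc, these conditions hold exactly when $L$ is homeomorphic to a quasi-convex set.

(ii) The *universality theorem* (Theorem 4.1). For all $N,n\ge2$, every compactum of dimension at most $k$ is homeomorphic to a quasi-convex set if and only if $2k+1\le Nn-\alpha(N,n)$. For square matrices this form of Zhang's question is thus equivalent to the immersion problem for real projective spaces.

(iii) The *existence of new topological types* (Examples 6.3 and 6.4). For $N=n=2^s\ge16$ there are closed smooth quasi-convex manifolds, with quasi-convex tubular neighborhoods, which are not homotopy equivalent to any compact subset of $\mathbb R^d$. For $n\ge64$ they can be chosen to satisfy (1.3).

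Result (i) says that, in the range (1.3), microstructure can be removed from any set without rank-one connections by embedding the set differently. The new embedding is continuous, and we do not claim that it is smooth. For large matrices (1.3) allows about two thirds of the ambient dimension, and this fraction is optimal for the odd map criterion (Example 6.2). For small matrices (1.3) gives nothing new. We do not classify the spaces all of whose quasi-convex copies contain rank-one segments.

Let us describe the method and its sources. In Section 2 we prove (1.2) for sets which are close, at each point and scale, to a uniformly elliptic subspace. This is a one-sided flatness condition of Reifenberg type. The subspace may vary with the point and the scale, and this freedom produces the new topological types. The closest result we know is Borken's characterization [3] of the $C^1$ submanifolds satisfying a rigidity estimate without boundary conditions, together with its stability under small Lipschitz perturbations. Our sets need not be manifolds or perturbations of one subspace. We also extend Zhang's theorem on tubular neighborhoods [26, Theorem 3.5]. Related results on extending quasi-convex functions from a neighborhood of a set are in [5].

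Section 3 is devoted to (i). We map $L$ at most two-to-one into a subspace containing no matrices of rank one or two, and then pull the two sheets apart while keeping the image flat. The first step relies on the deleted product criterion for embeddings in Euclidean space, due to Weber [25] for polyhedra and to Melikhov and Shchepin [16] for compacta. The idea of lifting a map to an embedding by an odd map on its double point set is known; see Melikhov [15]. What we add to it is control at all scales.

In Section 4 we prove (ii). In Section 5 we record the sharp bound for the cohomology of quasi-convex sets, by the Andreotti–Frankel argument in the form used by Harvey and Lawson [11]. Section 6 contains the examples.

## 2. Flat sets and the squared-distance function

In this section we give a geometric sufficient condition for (1.2). We write $P_E$ for the orthogonal projection onto a subspace $E$, $S(E)$ for its unit sphere, and $K_\delta=\{X:\operatorname{dist}(X,K)\le\delta\}$.

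**Definition 2.1.** Let $\theta,\epsilon\in(0,1)$. A subspace $E\subset V$ is *$\theta$-elliptic* if $|P_{E^\perp}(a\otimes b)|\ge\theta|a||b|$ for all $a\in\mathbb R^N$, $b\in\mathbb R^n$. A non-empty compact set $K$ is *$(\theta,\epsilon)$-flat* if for every $A\in K$ and $\rho>0$ there is a $\theta$-elliptic subspace $E=E(A,\rho)$ such that

$$|P_{E^\perp}(B-A)|\le\epsilon\rho\qquad\text{for all }B\in K\text{ with }|B-A|\le\rho. \tag{2.1}$$

**Theorem 2.1.** *For every $\theta\in(0,1)$ there is $\epsilon(\theta)\in(0,1)$, depending also on $N$ and $n$, such that every $(\theta,\epsilon(\theta))$-flat set is a Korn set.*

**Theorem 2.2.** *Let $K$ satisfy (1.2), and suppose that for some $r>0$ every point of $K_r$ has a unique nearest point in $K$. Put $\delta_0=r/(2+2C)$. Then*
$$Q\operatorname{dist}^2(X,K)=\operatorname{dist}^2(X,K)\qquad\text{for }X\in K_{\delta_0},$$
*and $K_\delta$ is quasi-convex for $0\le\delta\le\delta_0/\sqrt C$.*

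**Remark 2.1.** Non-empty closed subsets of a flat set are flat. The members of a compact family of subspaces without rank-one matrices are $\theta$-elliptic with a common $\theta$. The nearest point hypothesis of Theorem 2.2 holds for closed smooth submanifolds.

**Proof of Theorem 2.1.** We follow the proof of the Marcinkiewicz interpolation theorem, with an operator which depends on the level.

Let $E$ be $\theta$-elliptic. For $\xi\ne0$ put $L_\xi a=P_{E^\perp}(a\otimes\xi)$ and
$$m(\xi)Y=\big((L_\xi^*L_\xi)^{-1}L_\xi^*Y\big)\otimes\xi,\qquad m(0)=0.$$
The symbol $m$ is homogeneous of degree zero, and its derivatives on the unit sphere are bounded in terms of $\theta,N,n$. By Mikhlin's theorem, the multiplier $T$ on the torus with symbol $m$ is bounded on $L^{3/2}$ and $L^3$, uniformly in $E$.

Extend $\phi$ periodically. For any constant matrix $Y$ we have $D\phi=Th$, where $h=P_{E^\perp}(Y+D\phi)$. Split $h$ at height $t$, and apply Chebyshev's inequality in $L^{3/2}$ to the large part and in $L^3$ to the small part. This gives

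$$\big|\{|D\phi|>t\}\big|\le C_0\int_\Omega\Phi\Big(\frac{|P_{E^\perp}(Y+D\phi)|}{t}\Big)dx,\qquad\Phi(s)=\min\{s^{3/2},s^3\}, \tag{2.2}$$

with $C_0=C_0(\theta,N,n)$. The function $\Phi$ is increasing, and
$$\Phi(s+s')\le8\Phi(s)+8\Phi(s'),\qquad\int_0^\infty\Phi(s/t)\,t\,dt=3s^2.$$

Now let $K$ be $(\theta,\epsilon)$-flat and put $R=\epsilon^{-1/2}$. Let $A\in K$ be a nearest point to $X$, and let $B(x)\in K$ be a measurable choice of nearest point to $X+D\phi(x)$. Set
$$\delta(x)=|X+D\phi(x)-B(x)|,\qquad z(x)=|B(x)-A|.$$
At level $t$ we apply (2.2) with $Y=X-A$ and $E=E(A,Rt)$. If $z\le Rt$, then (2.1) gives $|P_{E^\perp}(B-A)|\le t/R$. Therefore
$$\frac{|P_{E^\perp}(Y+D\phi)|}{t}\le\frac\delta t+\mu(z,t),\qquad
\mu(z,t)=\begin{cases}1/R,& z/R\le t\le Rz,\\ z/t,&\text{otherwise.}\end{cases}$$
Integrating separately over the three ranges of $t$, we find
$$\int_0^\infty\Phi(\mu(z,t))\,t\,dt\le\Big(\frac2{\sqrt R}+\frac1{2R}+\frac1R\Big)z^2\le\frac{4z^2}{\sqrt R}.$$
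Multiplying (2.2) by $t$ and integrating in $t$ now yields

$$\frac12\int_\Omega|D\phi|^2\le24C_0\int_\Omega\delta^2+\frac{32C_0}{\sqrt R}\int_\Omega z^2. \tag{2.3}$$

At every point of $\Omega$ we have

$$\operatorname{dist}(X,K)=|X-A|\le|X-B|\le\delta+|D\phi|. \tag{2.4}$$

Hence $z\le2(\delta+|D\phi|)$ and $z^2\le8(\delta^2+|D\phi|^2)$. Choose $\epsilon$ so that $256C_0/\sqrt R\le1/4$. Then (2.3) gives $\int|D\phi|^2\le(96C_0+1)\int\delta^2$. Together with (2.4) this proves (1.2). □

**Proof of Theorem 2.2.** Let $X\in K_{\delta_0}$ have nearest point $A$, and put $Y=X-A$. By Federer's inequality for sets of positive reach [8, Theorem 4.8],
$$2Y\cdot(B-A)\le\frac{|Y|}{r}\,|B-A|^2\qquad\text{for all }B\in K.$$
Let $B(x)$ be a measurable choice of nearest point to $X+D\phi(x)$, and put $W=A+D\phi-B$. Since $B-A=D\phi-W$,
$$\begin{aligned}\operatorname{dist}^2(X+D\phi,K)-|Y|^2&=|W|^2+2Y\cdot D\phi-2Y\cdot(B-A)\\&\ge|W|^2+2Y\cdot D\phi-\frac{2|Y|}r\big(|D\phi|^2+|W|^2\big).\end{aligned}$$
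Inequality (1.2) at $A$ gives $\int|D\phi|^2\le C\int|W|^2$. As $\int D\phi=0$ and $2|Y|(1+C)\le r$, the last line has non-negative integral. The first assertion follows from (1.1).

Outside $K_{\delta_0}$ we have $Q\operatorname{dist}^2(\cdot,K)>\delta_0^2/C$ by (1.2). Hence $K_\delta=\{Q\operatorname{dist}^2(\cdot,K)\le\delta^2\}$ for $\delta\le\delta_0/\sqrt C$. □

## 3. Quasi-convex embeddings of compact spaces

In this section we prove our main result.

**Theorem 3.1.** *(Embedding Theorem). Let $L$ be a compactum with $3\dim L+4\le2(N-2)(n-2)$. The following are equivalent.*

(i) *$L$ is homeomorphic to a Korn set in $M^{N\times n}$.*

(ii) *$L$ is homeomorphic to a subset of $M^{N\times n}$ without microstructure.*

(iii) *$L$ is homeomorphic to a subset of $M^{N\times n}$ without rank-one connections.*

(iv) *There is an odd map $\psi:\tilde L\to M^{N\times n}\setminus\Lambda$.*

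*If $L$ is a closed topological manifold, or if $L$ contains no arc, they are also equivalent to*

(v) *$L$ is homeomorphic to a quasi-convex subset of $M^{N\times n}$.*

We call a continuous map $g$ on $L$ *two-to-one* if each fibre has at most two points, and we write
$$\Delta_g=\{(x,y)\in\tilde L:g(x)=g(y)\}.$$
We need two lemmas. The first produces a two-to-one map whose double points lie in a prescribed set. The second separates its sheets.

**Lemma 3.1.** *Let $\dim L=k$ and $3k+4\le2m$. Let $\gamma:\tilde L\to\mathbb R^m$ be odd, and let $U\subset\tilde L$ be a symmetric open set containing $\gamma^{-1}(0)$. Then there is a two-to-one map $g:L\to\mathbb R^m$ with $\Delta_g\subset U$.*

**Lemma 3.2.** *Let $E_0\ne\{0\}$ be a subspace of $V$, let $g:L\to E_0$ be a two-to-one map of a compactum, and let $w:\Delta_g\to S(E_0^\perp)$ be odd. For every $\epsilon\in(0,1)$ there is a continuous $H:L\to E_0^\perp$ such that $F=g+H$ is injective and has the following property. For all $x\in L$ and $\rho>0$ there is $v\in w(\Delta_g)\cup\{0\}$ with*

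$$\operatorname{dist}\big(F(x)-F(y),\,E_0+\mathbb Rv\big)\le\epsilon\rho\qquad\text{whenever }|F(x)-F(y)|\le\rho. \tag{3.1}$$

**Remark 3.1.** The case $U=\emptyset$ of Lemma 3.1 is the theorem of Melikhov and Shchepin [16]: *if a compactum $L$ satisfies $m>3(\dim L+1)/2$ and there is an odd map $\tilde L\to S^{m-1}$, then $L$ embeds in $\mathbb R^m$.* We reduce the lemma to this theorem by passing to a quotient of $L$.

**Proof of Lemma 3.1.** If $k=0$, then $L$ embeds in $\mathbb R$, so assume $k\ge1$. We use the following selection principle twice.

(S) *Let $\Gamma$ be an upper semi-continuous map from a metric space to the non-empty finite subsets of $\mathbb R^l$, with $0\notin\operatorname{conv}\Gamma(b)$ for all $b$. Then there is a continuous map $e$ into $\mathbb R^l$ with $e(b)\cdot z>0$ for all $b$ and all $z\in\Gamma(b)$.*

Indeed, a constant vector works near each point, and these vectors can be combined by a partition of unity.

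*Step 1: general position.* By the Pontrjagin–Schnirelmann theorem [18], $L$ has a compatible metric of lower box dimension less than $k+1/4$. In this metric the Hausdorff dimensions satisfy

$$\dim_H\big(L^j\times[0,1]^i\big)<jk+i+1\qquad(1\le j\le4,\ i\ge0). \tag{3.2}$$

The function $\tau=|\gamma|+\min\{1,\operatorname{dist}(\cdot,\tilde L\setminus U)\}$ is positive and continuous. Any map which differs from $\gamma$ pointwise by less than $\tau$ has all its zeros in $U$. Choose an odd locally Lipschitz map $\gamma_0$ with $|\gamma_0-\gamma|<\tau/2$.

Take a countable base $(O_i)$ of $\tilde L$ consisting of relatively compact open sets, each disjoint from its mirror image. Let $\omega_i$ be an odd Lipschitz function which is positive on $O_i$ and vanishes outside $O_i$ and its mirror image. Put
$$\gamma_s=\gamma_0+\sum_i\omega_is_i,\qquad Z=\gamma_s^{-1}(0),$$
where the $s_i$ are independent and uniformly distributed in balls about $0$ in $\mathbb R^m$. We take the radii so small that the sum is always Lipschitz and bounded by $\tau/2$. Then $Z\subset U$. We claim that almost surely:

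(a) $\mathcal H^{k-1}(Z)=0$.

(b) Let $b,b'\subset L$ be disjoint, each either a singleton or a set $\{x,x'\}$ with $(x,x')\in Z$, and not both singletons. Then $0\notin\operatorname{conv}\gamma_s(b\times b')$.

To prove (a), fix all coefficients except $s_i$. Then $Z\cap O_i$ is the fibre over $s_i$ of a locally Lipschitz map $O_i\to\mathbb R^m$. Since $k-1+m\ge2k+1$, (3.2) gives $\mathcal H^{k-1+m}(L^2)=0$. By Eilenberg's inequality [9, 2.10.25], almost every fibre is $\mathcal H^{k-1}$-null.

A failure of (b) consists of $j\in\{3,4\}$ distinct points and convex weights on $b\times b'$, subject to $j-1$ equations in $\mathbb R^m$. There is one equation $\gamma_s(x,x')=0$ for each two-point set, and one saying that the weighted sum vanishes.

For each equation select a pair of points: the two-point set itself, or a pair in $b\times b'$ of positive weight. For each selected pair choose an $\omega_i$ which is non-zero there and vanishes near all other unordered pairs of the $j$ points. Fix the remaining coefficients. Near the given points and weights, the equations then express the $j-1$ chosen coefficients as a Lipschitz function of the points and weights. By (3.2), the domain of this function has Hausdorff dimension less than $3k+2\le2m$ if $j=3$, and less than $4k+4\le3m$ if $j=4$. Its image is therefore null in $\mathbb R^{(j-1)m}$. Countably many such neighborhoods cover all configurations, so (b) follows from Fubini's theorem.

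We fix $s$ for which (a) and (b) hold.

*Step 2: the quotient.* By (b), no point $x$ has two different partners $x',y$ with $(x,x'),(x,y)\in Z$. Thus $Z$ and the diagonal together form a closed equivalence relation whose classes have at most two points. The quotient $L'$ is a compactum. Let $\pi:L\to L'$ be the quotient map.

We show that $\dim L'\le k$. By [12, Chapter VI] it suffices to extend any continuous $u:A\to S^k$, with $A\subset L'$ closed, over $L'$. First extend $u$ to a map $L'\to\mathbb R^{k+1}$, and choose a Lipschitz $u_1:L\to\mathbb R^{k+1}$ with $|u_1-u\circ\pi|<1$. By (3.2) and (a), the union of the sets $\operatorname{conv}u_1(b)$ over all classes $b$ is Lebesgue null. After a small translation of $u_1$ it does not contain $0$.

Apply (S) to $\Gamma(b)=u_1(b)$. For $b\in A$ and $x\in b$, both $e(b)$ and $u(b)$ have positive inner product with $u_1(x)$. So $u|_A$ is homotopic to the restriction of $e/|e|:L'\to S^k$, and it extends by Borsuk's homotopy extension theorem.

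*Step 3: the embedding.* For distinct classes $b,b'$ put $\Gamma(b,b')=\gamma_s(b\times b')$. Its convex hull omits $0$, by (b) or, for two singletons, by the definition of $Z$. Let $e$ be given by (S). Since $\Gamma(b',b)=-\Gamma(b,b')$, the odd map $e(b,b')-e(b',b)$ has positive inner product with each element of $\Gamma(b,b')$, and so never vanishes. By Remark 3.1, $L'$ embeds in $\mathbb R^m$. The composition $g$ of this embedding with $\pi$ is two-to-one, and $\Delta_g=Z\subset U$. □

**Proof of Lemma 3.2.** If $\Delta_g=\emptyset$, take $H=0$. Otherwise put $\kappa=\epsilon/7$.

Let $(x,y)\in\Delta_g$ and $v=w(x,y)$. Choose disjoint open neighborhoods $O^+$ of $x$ and $O^-$ of $y$ with $|w-v|\le\kappa$ on $\Delta_g\cap(O^+\times O^-)$. The fibre over $g(x)$ is exactly $\{x,y\}$. Hence there is an open ball $B\subset E_0$ about $g(x)$, of radius at most one, with $g^{-1}(\bar B)\subset O^+\cup O^-$. The sets $A^\pm=g^{-1}(\bar B)\cap O^\pm$ are compact.

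By the Lindelöf property we can choose countably many such data $(B_j,A_j^\pm,v_j)$, $j\ge1$, so that every $(x,y)\in\Delta_g$ lies in some $A_j^+\times A_j^-$ with $g(x)\in B_j$. Let $\chi_j=\pm1$ on $A_j^\pm$ and $\chi_j=0$ elsewhere, and put
$$u_j(x)=\chi_j(x)\operatorname{dist}\big(g(x),E_0\setminus B_j\big),\qquad v_j(x)=\chi_j(x)v_j.$$
Each $u_j$ is continuous, and $|u_j|\le1$. Say that $j$ *separates* $x$ from $y$ if $\chi_j(x)\chi_j(y)=-1$. Then

$$|u_j(x)-u_j(y)|\le|g(x)-g(y)|\qquad\text{if $j$ does not separate $x$ from $y$,} \tag{3.3}$$

$$(u_j(x)-u_j(y))v_j=\big(|u_j(x)|+|u_j(y)|\big)v_j(x)\qquad\text{if $j$ separates $x$ from $y$.} \tag{3.4}$$

In the second case, if also $g(x)=g(y)$, then $|v_j(x)-w(x,y)|\le\kappa$, because $w$ is odd.

We claim that for each $J$ there is $\rho_J\in(0,1]$ with the following property. If $i,j\le J$, $i$ separates $x$ from $y$, $j$ separates $x$ from $y'$, and $g(y),g(y')$ are within distance $\rho_J$ of $g(x)$, then

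$$|v_i(x)-v_j(x)|\le2\kappa. \tag{3.5}$$

Otherwise there is a sequence of counterexamples, with the distances tending to zero, along which $i,j,\chi_i(x),\chi_j(x)$ are constant. By compactness of the sets $A^\pm_i,A^\pm_j$ we obtain a counterexample with $g(x)=g(y)=g(y')$. As $y,y'\ne x$ and $g$ is two-to-one, $y=y'$. Then $v_i(x)$ and $v_j(x)$ are both within $\kappa$ of $w(x,y)$, a contradiction.

Define
$$H=\sum_j\eta_ju_jv_j,\qquad\eta_j=\kappa2^{-j}\rho_j.$$
If $(x,y)\in\Delta_g$, then by (3.3) and (3.4) the difference $H(x)-H(y)$ is a combination of vectors within $\kappa$ of $w(x,y)$. The coefficients are non-negative and not all zero. So $H(x)\ne H(y)$, and $F$ is injective.

Now fix $x$ and $\rho$. Let $I$ be the set of $j$ with $\rho_j\ge\rho$ which separate $x$ from some $y$ with $|g(x)-g(y)|\le\rho$. Taking $J=\max\{i,j\}$ shows that (3.5) holds for all $i,j\in I$. Put $v=v_i(x)$ for one $i\in I$, or $v=0$ if $I$ is empty.

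Let $|F(x)-F(y)|\le\rho$, so that $|g(x)-g(y)|\le\rho$ and $|H(x)-H(y)|\le\rho$. In the series for $H(x)-H(y)$, the indices which do not separate $x$ from $y$ contribute at most $\kappa\rho$ in norm, by (3.3). The separating indices with $\rho_j<\rho$ contribute at most $2\kappa\rho$. By (3.4), the rest has the form $\sum_{j\in I}c_jv_j(x)$ with $c_j\ge0$. With $c=\sum c_j$, (3.5) gives
$$|H(x)-H(y)-cv|\le3\kappa\rho+2\kappa c.$$
It follows that $(1-2\kappa)c\le(1+3\kappa)\rho$, so $c\le2\rho$. The right-hand side is therefore at most $7\kappa\rho=\epsilon\rho$, which proves (3.1). □

**Proof of Theorem 3.1.** We saw in Section 1 that (i) implies (ii) and (v), and that (ii) implies (iii). If $F$ is an embedding as in (iii), then $\psi(x,y)=F(x)-F(y)$ satisfies (iv).

*(iv) implies (i).* The matrices of rank at most two form an algebraic cone of codimension $m=(N-2)(n-2)$. A generic subspace $E_0$ of dimension $m$ meets it only at $0$. Put
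$$G=E_0^\perp,\qquad\Lambda_0=P_G(\Lambda).$$
Differences of elements of $\Lambda$, and tangent vectors to $\Lambda\setminus\{0\}$, have rank at most two. Hence $P_G$ is injective and proper on $\Lambda$, and is an immersion on $\Lambda\setminus\{0\}$. This has two consequences.

First, by Tietze's theorem followed by taking the odd part, there is an odd map $\sigma:G\to E_0$ with
$$\Lambda=\{\sigma(Y)+Y:Y\in\Lambda_0\}.$$
Second, $\Lambda_0\cap S(G)$ is a closed smooth symmetric submanifold of $S(G)$. Pushing points out of a tubular neighborhood of it gives an odd map $r$ from $S(G)\setminus\Lambda_0$ into a compact subset $O$ of $S(G)\setminus\Lambda_0$. The subspaces $E_0+\mathbb Rv$, for $v\in O\cup\{0\}$, contain no rank-one matrices. By compactness they are $\theta$-elliptic with a common $\theta$.

Given $\psi$ as in (iv), put
$$\gamma=P_{E_0}\psi-\sigma(P_G\psi),\qquad U=\{(x,y)\in\tilde L:P_G\psi(x,y)\notin\Lambda_0\}.$$
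At a zero of $\gamma$ outside $U$ we would have $\psi\in\Lambda$. So $\gamma^{-1}(0)\subset U$, and Lemma 3.1 gives a two-to-one map $g:L\to E_0$ with $\Delta_g\subset U$. Apply Lemma 3.2 with $w=r(P_G\psi/|P_G\psi|)$ and $\epsilon=\epsilon(\theta)$. The set $F(L)$ is homeomorphic to $L$ and is $(\theta,\epsilon(\theta))$-flat. By Theorem 2.1 it is a Korn set.

*(v) implies (iv) in the two stated cases.* Let $K$ be a quasi-convex copy of $L$. Quasi-convex functions are convex along rank-one lines, so $K$ contains every rank-one segment with end points in $K$. If $L$ contains no arc, then $K$ has no rank-one connections, and (iii) holds.

Suppose that $K$ is a closed manifold. Let $W$ be the manifold of unordered pairs of distinct points of $K$, and let $R\subset W$ be the closed set of rank-one connected pairs. Shrinking a pair towards its midpoint by the factor $t$ defines a proper map $h:R\times(0,1]\to R$ with $h(\cdot,1)=\mathrm{id}$.

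For any local system $\mathcal L$ on $W$, the identity of the sheaf cohomology $H^*_c(R;\mathcal L)$ thus factors through $H_c^*(R\times(0,1];h^*\mathcal L)$. The latter vanishes, because $(0,1]$ has no compactly supported cohomology. By Poincaré–Lefschetz duality [4, Chapter V], $H_*(W,W\setminus R;\mathcal L)=0$ for all $\mathcal L$. In particular, over each component of $W$ the relative chain complex of the universal cover is acyclic. It is free over the group ring, and hence contractible. So $H^*(W,W\setminus R;\mathcal L)=0$ for all $\mathcal L$ as well.

Odd maps $\tilde K\to V\setminus\Lambda$ are the sections of a bundle over $W$ with fibre $V\setminus\Lambda$. This fibre is simply connected, since $\Lambda$ has codimension $(N-1)(n-1)\ge4$. The map $(A,B)\mapsto A-B$ gives a section over $W\setminus R$. The pair $(W,W\setminus R)$ has the homotopy type of a CW pair, and all its obstruction groups vanish. Hence there is a section over $W$, which is (iv). □

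## 4. Universality and immersions of projective spaces

In this section we prove the analogue for quasi-convex sets of the Menger–Nöbeling theorem, which states that every compactum of dimension at most $k$ embeds in $\mathbb R^{2k+1}$ [12].

We first recall some facts about $\alpha$ and $\beta$; see [20, Chapter 12]. Let $N\circ n$ be the least $r$ with $(x+y)^r=0$ in $\mathbb F_2[x,y]/(x^N,y^n)$. Then

$$N\circ n\le\alpha(N,n)\le\beta(N,n),\qquad\text{with equality throughout if }\min\{N,n\}\le9. \tag{4.1}$$

For $n\ne2,4,8$ we have $\alpha(n,n)>n$. In that case, by Adem, Gitler and James [1], $\alpha(n,n)-1$ is the least dimension of a Euclidean space in which $\mathbb{RP}^{n-1}$ immerses.

**Theorem 4.1.** *(Universality Theorem). Let $N,n\ge2$ and $k\ge0$. The following are equivalent.*

(i) *Every compactum of dimension at most $k$ is homeomorphic to a Korn set in $M^{N\times n}$.*

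(ii) *Every compactum of dimension at most $k$ is homeomorphic to a quasi-convex subset of $M^{N\times n}$.*

(iii) *$2k+1\le Nn-\alpha(N,n)$.*

*For $N=n\ne2,4,8$, they hold if and only if $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{n^2-2k-2}$.*

Put $\Lambda_1=\Lambda\cap S(V)$. This is a closed manifold of dimension $N+n-2$, and biskew maps into $S^{r-1}$ are the same as odd maps $\Lambda_1\to S^{r-1}$. We write $*$ for the join. The first of the following lemmas is the desuspension principle of Conner and Floyd [6]. The second adapts the van Kampen–Flores construction [14] to a space without arcs.

**Lemma 4.1.** *Let $W$ be a finite complex with a free cellular involution, and let $\dim W\le2t-3$. If there is an odd map $W*S^0\to S^t$, then there is an odd map $W\to S^{t-1}$.*

**Lemma 4.2.** *For every $k\ge0$ there is a compactum $L_k$ of dimension at most $k$ with the following property. If $L_k$ is homeomorphic to a quasi-convex subset of $V$, then there is an odd map*
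$$\omega:S^{2k+1}\to(\mathbb R\times V)\setminus(\{0\}\times\Lambda).$$

**Proof of Lemma 4.1.** The two poles of $W*S^0$ go to antipodal points $\pm e$. The given map thus defines an equivariant map from $W$ to the space of paths $c:[-1,1]\to S^t$ from $-e$ to $e$, with the involution $c(u)\mapsto-c(-u)$. The meridians form an invariant copy of $S^{t-1}$ with the antipodal involution. By Freudenthal's suspension theorem, its inclusion in the path space is $(2t-3)$-connected. So we can deform the map equivariantly into $S^{t-1}$, one pair of cells at a time. □

**Proof of Lemma 4.2.** Let $\Psi\subset\mathbb R^2$ be a pseudo-arc containing $0$ and a point $e\ne0$. We use only that $\Psi$ is a one-dimensional continuum without arcs. Place copies $\Psi_1,\Psi_2,\Psi_3$ in the three factors of $(\mathbb R^2)^3$, and let $T$ be their union. Call the three copies of $e$ the *tips*, and put
$$L_k=\{(y_0,\dots,y_k)\in T^{k+1}:\text{some }y_i\text{ is a tip}\}.$$
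This is a finite union of copies of $T^k$, so $\dim L_k\le k$. It contains no arc, because every path in $\Psi$ is constant. Hence an embedding $F:L_k\to V$ with quasi-convex image has no rank-one connections.

Let $\mathcal C$ be the compact set of pairs $(y,y')\in L_k\times L_k$ such that for each $i$ there are $a\ne b$ with $y_i\in\Psi_a$ and $y'_i\in\Psi_b$. Such a pair has $y\ne y'$, since some $y_i$ is a tip. Extend $F$ continuously to $\mathbb R^{6(k+1)}$. Then $F(y)-F(y')\notin\Lambda$ on a neighborhood of $\mathcal C$.

As $\Psi$ is connected, there is a path $c:[0,1]\to\mathbb R^2$ from $0$ to $e$ in any prescribed neighborhood of $\Psi$. Let $c_1,c_2,c_3$ be its copies in the three factors. Let $J$ be the join of $k+1$ copies of $\{1,2,3\}$. For the point $x\in J$ with labels $a_i$ and weights $t_i$, define
$$F_0(x)=F\Big(\big(c_{a_i}(t_i/\max\nolimits_lt_l)\big)_{i=0}^k\Big).$$
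This is well defined and continuous, since $c(0)=0$. If $c$ stays close enough to $\Psi$, then $F_0(x)-F_0(x')\notin\Lambda$ whenever $x$ and $x'$ lie in disjoint simplices of $J$.

The deleted join of $J$ consists of the formal sums $tx\oplus(1-t)x'$ with $x,x'$ in disjoint simplices. It is the join of $k+1$ hexagons, so it is $S^{2k+1}$, and exchanging the two terms is the antipodal map. On it we put
$$\omega\big(tx\oplus(1-t)x'\big)=\big(2t-1,\ tF_0(x)-(1-t)F_0(x')\big).$$
This map is odd and avoids $\{0\}\times\Lambda$. □

**Proof of Theorem 4.1.** Clearly (i) implies (ii).

*(ii) implies (iii).* Put $r=Nn-2k-1$, and take $\omega$ from Lemma 4.2. For $X\in\Lambda_1$, $z\in S^{2k+1}$ and $0\le t\le1$, the vector $(1-t)\omega(z)-t(0,X)$ is non-zero. Normalizing it gives an odd map
$$\Lambda_1*S^{2k+1}\to S^{Nn}=S^{r+2k+1}.$$
Since $\Lambda_1$ contains great spheres of dimensions $N-1$ and $n-1$, the Borsuk–Ulam theorem gives $r\ge\max\{N,n\}$. The case $N=n=r$ is impossible, because $n^2-n$ is even and $2k+1$ is odd. Therefore
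$$\dim\Lambda_1=N+n-2\le2r-3.$$
We can now apply Lemma 4.1 with $W=\Lambda_1*S^{j-1}$ and $t=r+j$, successively for $j=2k+1,\dots,0$, where $S^{-1}=\emptyset$. We obtain an odd map $\Lambda_1\to S^{r-1}$. So $\alpha\le r$, which is (iii).

*(iii) implies (i).* Let $\dim L\le k$. If $\min\{N,n\}\le9$, then $2k+1\le d$ by (4.1). So $L$ embeds in a subspace without rank-one matrices, and Theorem 2.1 applies.

Let $N,n\ge10$. Then $\alpha\ge N\circ n\ge16$, so $2k\le Nn-17$ and
$$6k+8\le3Nn-43=4(N-2)(n-2)+5-(N-8)(n-8)\le4(N-2)(n-2)+1.$$
As $6k+8$ is even, (1.3) holds. It remains to verify condition (iv) of Theorem 3.1.

Choose a subspace $V_1\subset V$ of dimension $\alpha$ and an odd map $\Lambda_1\to S(V_1)$. Since $\dim\Lambda_1<\dim S(V)$, it is homotopic through odd maps into $S(V)$ to the inclusion. So the inclusion of $\Lambda_1/\pm$ in the projective space $\mathbb P(V)$ is homotopic to a map which misses $\mathbb P(V_1^\perp)$.

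We have $\dim\mathbb P(V)\ge2\dim\Lambda_1+2$. By Whitney's general position theorems, the latter map can be taken to be an embedding, and the two embeddings are then ambient isotopic. Lifting to the sphere, we obtain an odd diffeomorphism $\Theta$ of $S(V)$ with $\Theta(S(V_1^\perp))\cap\Lambda=\emptyset$.

By (iii) and the Menger–Nöbeling theorem we may assume $L\subset V_1^\perp$. Then $\psi(x,y)=\Theta\big((x-y)/|x-y|\big)$ is the required odd map.

The last assertion of the theorem is (iii) combined with [1]. □

## 5. The cohomology of quasi-convex sets

Universality is governed by $\alpha$. In this section we show that the top degree of cohomology is governed by $\beta$. Recall that $d=Nn-\beta(N,n)$.

**Theorem 5.1.** *Let $N,n\ge2$ and let $K\subset M^{N\times n}$ be compact and quasi-convex. Then the Čech cohomology of $K$, with any constant coefficients, vanishes in all degrees $j\ge d$. Consequently $S^j$ is homeomorphic to a quasi-convex set if and only if $j<d$, and no closed manifold of dimension at least $d$ is homeomorphic to one.*

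**Proof of Theorem 5.1.** Let $K=\{f_0\le c\}\ne\emptyset$ with $f_0$ quasi-convex. The function
$$f=\max\{f_0-c,0\}+\operatorname{dist}(\cdot,\operatorname{conv}K)$$
is rank-one convex, tends to infinity at infinity, and vanishes exactly on $K$. Given an open set $O\supset K$, choose $\eta>0$ with $f\ge3\eta$ outside $O$.

Let $f_\tau$ be a mollification of $f$ at scale $\tau$, and put $h=f_\tau+\tau|\cdot-X_0|^2$ with $|X_0|\le1$. For small $\tau$ the function $h$ is proper, $h<\eta$ on $K$, and $h>2\eta$ outside $O$. By Sard's theorem we can choose $X_0$ so that $h$ is a Morse function. For a regular value $c'\in(\eta,2\eta)$, the set $W=\{h\le c'\}$ is a compact neighborhood of $K$ in $O$.

The Hessian of $h$ is positive on rank-one matrices. Its negative eigenspace thus contains none, and every Morse index is at most $d$. Up to homotopy, $V$ is therefore obtained from $W$ by attaching cells of dimension at most $d$. So $H^j(W)\cong H^{j+1}(V,W)=0$ for $j\ge d$. The first assertion follows from the continuity of Čech cohomology.

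A closed manifold has non-zero mod 2 cohomology in its top degree. For $j<d$, the sphere $S^j$ embeds in a subspace without rank-one matrices. □

## 6. Examples

In this section we first consider sizes in which subspaces give the optimal results, and then sizes in which they do not.

**Example 6.1.** For $3\times3$ matrices, $\alpha=\beta=4$ and $d=5$. Every two-dimensional compactum is homeomorphic to a quasi-convex set, and some three-dimensional compactum is not. The sphere $S^4$ occurs, and no closed manifold of dimension five or more does.

**Example 6.2.** Suppose that $\beta(N,n)=N$, so that $d=N(n-1)$. By the Hurwitz–Radon construction, for each $n$ this holds when $N$ is divisible by a sufficiently large power of two. Deleting the last column is a linear map $V\to\mathbb R^d$ with kernel in $\Lambda$. Hence, in every dimension, conditions (i)–(iii) of Theorem 3.1 all say that $L$ embeds in $\mathbb R^d$. Condition (iv) says that there is an odd map $\tilde L\to S^{d-1}$.

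By [19], whenever $\max\{4,k\}\le d<3(k+1)/2$ there is a $k$-dimensional polyhedron which has such a map and does not embed in $\mathbb R^d$. Since $d/(Nn)=1-1/n$, the asymptotic fraction $2/3$ in (1.3) cannot be increased in the implication from (iv) to (iii). We do not know whether (iii) implies (ii) in general beyond the range (1.3).

**Example 6.3.** Let $N=n=2^s\ge16$. We construct *a closed smooth submanifold $M\subset V$ which is a Korn set and is not homotopy equivalent to any compact subset of $\mathbb R^{n^2-n-1}$.* Here $d\le n^2-n-1$, since $\beta(n,n)>n$.

We use mod 2 coefficients and two theorems of Thom. Every homology class is represented by a map of a closed smooth manifold [24]. If a closed smooth $p$-manifold has dual Stiefel–Whitney class $\bar w_j\ne0$ with $0<j<p$, then it is not homotopy equivalent to a compact subset of $\mathbb R^{p+j}$; this is the obstruction by Steenrod squares in [23].

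Take $E_0$, $G$ and $\Lambda_0$ as in the proof of Theorem 3.1, so that $\dim E_0=(n-2)^2$ and $\dim G=4n-4$. The image $Y$ of $\Lambda_0\setminus\{0\}$ in $\mathbb P(G)$ is a copy of $\mathbb{RP}^{n-1}\times\mathbb{RP}^{n-1}$. The generator $u\in H^1(\mathbb P(G))$ restricts to the sum $x+y$ of the two generators, and
$$(x+y)^n=x^n+y^n=0.$$
So the map $H_n(Y)\to H_n(\mathbb P(G))$ is zero. Put $j=\dim\mathbb P(G)-n=3n-5$. By duality the map $H^j(\mathbb P(G),\mathbb P(G)\setminus Y)\to H^j(\mathbb P(G))$ is zero, and thus $u^j$ is non-zero on $\mathbb P(G)\setminus Y$. Hence there are a closed smooth $j$-manifold $\Sigma$ and a smooth map
$$\ell:\Sigma\to\mathbb P(G)\setminus Y\qquad\text{with}\quad\ell^*u^j\ne0.$$
The subspaces $E_0+\ell(q)$, $q\in\Sigma$, are $\theta$-elliptic with a common $\theta$.

Embed $\Sigma$ in a subspace $E_1\subset E_0$ of dimension $m_1\ge2j+1$. Let $\pi$ be the nearest point projection onto $\Sigma$ from a tubular neighborhood of radius $2\delta$ in $E_1$. For $\eta>0$ put
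$$M=\big\{z+\eta v:\ z\in E_1,\ v\in\ell(\pi(z)),\ \operatorname{dist}^2(z,\Sigma)+|v|^2=\delta^2\big\}.$$
This is a closed smooth $m_1$-manifold. Let $A=z+\eta v$ and $B=z'+\eta v'$ lie in $M$, and let $E=E_0+\ell(\pi(z))$. Then

$$|P_{E^\perp}(B-A)|=\eta\operatorname{dist}\big(v',\ell(\pi(z))\big)\le c\eta|z'-z|\le c\eta|B-A|, \tag{6.1}$$

with $c$ independent of $\eta$. For small $\eta$, Theorem 2.1 shows that $M$ is a Korn set. By Theorem 2.2 its thin tubular neighborhoods are quasi-convex.

The manifold $M$ is a two-sided hypersurface in the total space of the line bundle $\lambda=\ell\circ\pi$ over an open subset of $E_1$. Thus $TM\oplus\mathbb R\cong\mathbb R^{m_1}\oplus\lambda$, and $\bar w_j(M)$ is the pull-back of $\ell^*u^j$. The sphere bundle $M\to\Sigma$ has fibres of dimension $m_1-j>j$, so it has a section. Therefore $\bar w_j(M)\ne0$. Taking $E_1=E_0$ gives $m_1+j=n^2-n-1$, as claimed.

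This dimension is optimal, since deleting a column embeds every set without rank-one connections in $\mathbb R^{n^2-n}$.

The homotopy type of $M$ also cannot be obtained from a single rank-one convex quadratic form. If such a form is negative on all non-zero differences of a compact set $K$, then $K$ projects injectively into its negative eigenspace, which has dimension at most $d$.

**Example 6.4.** Let $N=n=2^s\ge64$. In Example 6.3 split
$$E_0=E_1\oplus\mathbb R^{n^2/2}\oplus\mathbb R^{n^2/4}$$
orthogonally, so that $m_1=n^2/4-4n+4\ge2j+1$. Using Whitney embeddings in the last two summands, form
$$M'=M\times\mathbb{RP}^{n^2/4}\times\mathbb{RP}^{n^2/8}\subset V.$$
Estimate (6.1) still holds, so $M'$ is a Korn set for small $\eta$. Its dimension $5n^2/8-4n+4$ satisfies (1.3).

Since $\bar w_{p-1}(\mathbb{RP}^p)\ne0$ when $p$ is a power of two, $M'$ has a non-zero dual Stiefel–Whitney class in degree $j+3n^2/8-2$. So $M'$ is not homotopy equivalent to a compact subset of $\mathbb R^{n^2-n-3}$. James's non-immersion theorem [13] gives $\alpha(n,n)\ge2n-2s-2$, and hence $d\le n^2-n-3$. The class of spaces characterized in Theorem 3.1 therefore includes manifolds which do not lie, even up to homotopy, in any subspace without rank-one matrices.
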